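\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\An}{\mathbb{A}_n}
\newcommand{\Zn}{\mathbb{Z}_n}
\newcommand{\DD}{\mathbb{D}}

\begin{document}

\title{Explicit near-optimal designs for quantization and weak covering of high dimensional cubes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Zn$ be an $n$-point design in $[-1,1]^d$. We study its mean squared quantization error and the proportion of the cube covered by equal balls centred at its points, assuming that $d$ is large and that $(\log n)/d$ stays in a compact subset of $(0,\infty)$. We define a design $\An$ by polynomial formulas over finite fields and a table of one-dimensional levels. Given the table, each point is computed from its index in time polynomial in $d$, with no random choice and no search among designs. The quantization error of $\An$, which is of order $d$, exceeds the minimum over all $n$-point designs by $O(1)$. For every radius, its covered proportion is within $O(d^{-1/2})$ of the maximum. For $n=2^{d-1}$ the normalised error tends to a limit below $0.0728$, against $1/12$ for the checkerboard design of Noonan and Zhigljavsky. These results are asymptotic. In a fixed dimension $d\ge4$, we prove that the optimally scaled checkerboard design is a local minimiser of the quantization error if and only if $d\le19$.
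\end{abstract}

\section{Introduction}

\subsection{Main notation}

\begin{itemize}
\item ${\cal B}_d(Z,r)$: the closed Euclidean ball with centre $Z$ and radius $r$;
\item $\Zn=\{Z_1,\dots,Z_n\}\subset\mathbb{R}^d$: a design, in which repeated points are allowed;
\item $\varrho(X,\Zn)=\min_i\|X-Z_i\|$;
\item $x$ and $X=(x_1,\dots,x_d)$: uniform on $[-1,1]$ and $[-1,1]^d$, unless they are fixed or another law is named;
\item $\Phi$: the standard normal c.d.f.; $\log$: the natural logarithm;
\item $c,C$: positive constants which may change from line to line. They, and the constants in $O(\cdot)$ and $\asymp$, depend only on the number $K$ in \eqref{regime}.
\end{itemize}

\subsection{Main problems of interest}

The quantization error and the coverage of a design are
\[
\theta(\Zn)=\E\varrho^2(X,\Zn),\qquad C_d(\Zn,r)=\PP\{\varrho(X,\Zn)\le r\}.
\]
Let $r_{1-\gamma}(\Zn)$ be the least $r$ with $C_d(\Zn,r)\ge1-\gamma$. The normalised characteristics used in \cite{NZ} are $Q_d=n^{2/d}\theta/(4d)$ and $R_{1-\gamma}=n^{1/d}r_{1-\gamma}/(2\sqrt d)$.

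Noonan and Zhigljavsky \cite{NZ} analysed the checkerboard design $\DD_{n,\delta}$. It consists of the $n=2^{d-1}$ points $(\pm\delta,\dots,\pm\delta)$ with an even number of minus signs. They proved that
\begin{equation}\label{NZ}
\theta(\DD_{n,\delta})=d\Big(\delta^2-\delta+\frac13\Big)+\frac{2\delta}{d+1},
\qquad\text{which is least at}\quad \delta^*=\frac12-\frac1{d(d+1)},
\end{equation}
and they derived an integral formula and normal-type approximations for its coverage. The value $Q_d(\DD_{n,\delta^*})$ is smallest at $d=15$, where it is about $0.0798$, and tends to $1/12$ as $d\to\infty$.

Our aim is a design which is also given by a formula and has the same number of points, but which is optimal among all designs up to a bounded term in $\theta$. We treat all exponential sizes together. Fix $K>1$. Throughout Sections~\ref{sec:design}--\ref{sec:large} we assume that
\begin{equation}\label{regime}
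1/K\le\rho\le K,\qquad |\log n-\rho d|\le1,\qquad d\ge d_0(K),
\end{equation}
where $d_0(K)$ is sufficiently large. The case $n=2^{d-1}$ corresponds to $\rho=\log2$.

\subsection{Relation to rate-distortion theory}

The distortion-rate function $D(\rho)$ is the infimum of $\E(x-y)^2$ over all r.v.\ $y\in[-1,1]$ whose mutual information with $x$ is at most $\rho$. By Shannon's theorem \cite{Berger}, $\min\theta(\Zn)=dD(\rho)+o(d)$. Logarithmic corrections for the mean distortion were obtained in \cite{ZYW,YZ}, and the normal approximation for the optimal coverage in \cite{KV}. For finite alphabets, Tan \cite{Tan} recently sharpened the latter to a bounded remainder.

The designs behind these results are random, and the proofs do not exhibit a good one. Random and greedy designs in the cube are studied in \cite{PZ}. Structured alternatives include trellis quantizers \cite{MF} and polar codes \cite{KU}. The sharpest guarantees for structured codes known to us are those for polar codes with large kernels over finite alphabets \cite{Wang}. They correspond to an excess of $d^{1/2+\varepsilon}$ in $\theta$. We know of no earlier explicit construction with a bounded, or even a logarithmic, excess.

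The levels of our design come from a one-dimensional convex problem. For $\lambda>0$ and a probability measure $\nu$ on $[-1,1]$, put
\begin{equation}\label{gL}
g(x)=\int e^{-\lambda(x-y)^2}\nu(dy),\qquad L(x,y)=\frac{e^{-\lambda(x-y)^2}}{g(x)},\qquad
\pi(dx,dy)=\tfrac12L(x,y)\,dx\,\nu(dy),
\end{equation}
and $F(\lambda,\nu)=-\E\log g(x)$. The first marginal of $\pi$ is uniform on $[-1,1]$. The next lemma is essentially classical \cite{Berger,Rose}; a proof is included in Appendix A.

\begin{lemma}\label{lem:1d}
For $\rho\in[1/K,K]$ there is $\lambda\in[c,C]$ such that $F(\lambda,\cdot)$ has a unique minimiser $\nu_*$, which is symmetric and finitely supported, and the corresponding $g_*,L_*,\pi_*$ have the following properties.
\begin{itemize}
\item[(a)] $h(y):=\E L_*(x,y)\le1$ for all $y\in[-1,1]$.
\item[(b)] $\E_{\pi_*}\log L_*=\rho$ and $-\E\log g_*(x)=\rho+\lambda D(\rho)$.
\item[(c)] The numbers $D(\rho)$, $\int y^2\nu_*(dy)$ and $\E_{\pi_*}xy$ are at least $c$. For each $z\in[-1,1]$, so are the eigenvalues of the covariance matrix of $((x-z)^2,\log g_*(x))$.
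\end{itemize}
\end{lemma}

We fix this $\lambda$ and set
\[
\vartheta=dD(\rho)+\frac{\log d}{2\lambda},\qquad \sigma^2=\frac{{\rm var}(\log g_*(x))}{\lambda^2}.
\]

\subsection{The design of the main interest}\label{sec:design}

\emph{Levels.} Let $b=\lceil\log_2d\rceil+1$. For $1\le i\le2^{b-1}$, let $y_i$ be the quantile of order $i/2^{b-1}$ of $|y|$, where $y\sim\nu_*$. The \emph{table} is the list of the $2^b$ numbers $\pm y_i$, indexed by $b$-bit words. From now on, $\nu$ is the law of a uniformly chosen entry of the table, and $g,L,\pi$ are defined by \eqref{gL} for this $\nu$. The measure $\nu$ is symmetric, and its c.d.f.\ is within $1/d$ of that of $\nu_*$. Hence
\begin{equation}\label{discr}
\sup_{|x|\le1}|\log g(x)-\log g_*(x)|\le\frac Cd,\quad \E_\pi\log L=\rho+O(1/d),\quad \E_\pi xy\ge c,\quad \int y^2\nu(dy)\ge c.
\end{equation}

\emph{Parameters.} Let $t=\lceil d^{1/4}\rceil$ and $k=2\lceil d^{1/8}\rceil$. Let $s$ be the least multiple of $t$ with $s\ge b\lceil d/t\rceil$, and put
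\[
p=7s(k+1),\qquad m=\big\lfloor(n2^{s-p})^{1/t}\big\rfloor .
\]
Then $s\asymp d^{3/4}\log d$, $p\asymp d^{7/8}\log d$ and $\log m\asymp d^{3/4}$. In particular, $m\le2^s$. Split $\{1,\dots,d\}$ as evenly as possible into $t$ consecutive \emph{blocks} $B_1,\dots,B_t$, and split each block in the same way into $p/t$ \emph{groups}. This gives $p$ groups, each of size $\asymp d^{1/8}/\log d$. Let $\mathbb F$ and $\mathbb K$ be the fields with $2^s$ and $2^{7s}$ elements. We identify their elements with bit strings by fixing bases over the field with two elements.

\emph{Base points.} For $a\in\mathbb F$, cut the first $b|B_i|$ bits of $a$ into $b$-bit words and replace each word by its entry in the table. Call the resulting vector $Y_i(a)\in\mathbb R^{B_i}$. If $a$ is uniform, then $Y_i(a)$ has law $\nu^{\otimes B_i}$. Let $V$ consist of the first $m$ elements of $\mathbb F$ in lexicographic order, and let $W=\mathbb F^2\times V^t$. For $w=(\alpha,\beta,v_1,\dots,v_t)\in W$, put
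\[
Y(w)=\big(Y_1(\alpha v_1+\beta),\dots,Y_t(\alpha v_t+\beta)\big)\in[-1,1]^d .
\]

\emph{Signs.} An element $u=(\xi,u_0,\dots,u_{k-1})$ of the additive group $G=\mathbb K^{k+1}$ is a string of $p$ bits, one for each group of coordinates. Let $u\circ Y$ be obtained from $Y$ by changing the signs of all coordinates in the groups whose bit is $1$. This is an action of $G$ by symmetries of the cube.

\emph{Check polynomial.} Regard the components $w_1,\dots,w_{t+2}$ of $w$ as elements of $\mathbb K$ by padding them with zeros. Let $\ell$ be the odd number in $\{t+4,t+5\}$, and put
\[
P_w(\xi)=\xi^\ell+\sum_{i=1}^{t+2}w_i\xi^i .
\]

\noindent{\bf Design $\An$:} {\it the points $u\circ Y(w)$, for all $(u,w)\in G\times W$ such that}
\begin{equation}\label{check}
\text{\it the first $3s$ bits of}\quad u_0+u_1P_w(\xi)+\dots+u_{k-1}P_w(\xi)^{k-1}\quad\text{\it are zero.}
\end{equation}

In $\DD_{n,\delta}$, one sign is determined by the others. Here \eqref{check} determines the first $3s$ bits of $u_0$, and everything else is free. The number of solutions is therefore
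\begin{equation}\label{nprime}
n'=2^{p-3s}|W|=m^t2^{p-s},\qquad\text{and}\quad (1-t/m)\,n\le n'\le n .
\end{equation}
We complete the list to $n$ points by repeating its first point. The two fields can be constructed deterministically in polynomial time \cite{Shoup}. Thus, given the table, any point of $\An$ is computed from its index in $d^{O(1)}$ bit operations.

The ingredients have known origins. Polynomial families with limited independence are standard \cite{WC}. Reusing one hash function $(\alpha,\beta)$ on many blocks follows \cite{IZ}. The polynomial $P_w$ is the manipulation detection code of \cite{CDFPW}. The general idea of drawing a random seed from the input appears in \cite{GW}. In our argument the signs of $X$ act as that seed, and the fixed equation \eqref{check} then behaves like independent random thinning.

\subsection{Structure of the rest of the paper and the main results}

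\begin{theorem}\label{th:main}
Assume \eqref{regime}. For every $n$-point design $\Zn$ and every $r\ge0$,
\begin{align}
\theta(\An)-C&\le\vartheta\le\theta(\Zn)+C,\label{main1}\\
C_d(\Zn,r)-\frac C{\sqrt d}&\le\Phi\Big(\frac{r^2-\vartheta}{\sigma\sqrt d}\Big)\le C_d(\An,r)+\frac C{\sqrt d}.\label{main2}
\end{align}
\end{theorem}

The choice $\Zn=\An$ gives formulas with error bounds for both characteristics of $\An$. A general $\Zn$ shows that one explicit design is optimal, to this accuracy, for quantization and for all radii simultaneously.

The main step is Theorem~\ref{th:random} in Section~\ref{sec:cover}: up to a superpolynomially small error, $\An$ is at least as good as $n$ independent points with law $\nu^{\otimes d}$. Section~\ref{sec:formulas} deduces Theorem~\ref{th:main}. Its estimates for random and for arbitrary designs are continuous analogues of those in \cite{ZYW,KV,Tan}; our contribution is that an explicit design attains them. Section~\ref{sec:compare} makes the comparison with $\DD_{n,\delta}$ and finds, in Theorem~\ref{th:local}, the dimensions $d\ge4$ in which $\DD_{n,\delta^*}$ is locally optimal. Three proofs are deferred to Appendices A--C.

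\section{Coverage by $\An$}\label{sec:cover}

For $X\in[-1,1]^d$ and $r\ge0$, define
\begin{gather*}
N(X,r)=\#\{w\in W:\ \|X-u\circ Y(w)\|\le r\text{ for some }u\in G\},\qquad
\nu_d(X,r)=\nu^{\otimes d}({\cal B}_d(X,r)),\\
S(X)=-\sum_{j=1}^d\log g(x_j),\qquad T(X)=\sum_{j=1}^d\int(x_j-y)^2L(x_j,y)\,\nu(dy).
\end{gather*}

\subsection{Reduction to counting base points}

\begin{lemma}\label{lem:thin}
Let $M=2^{3s}$. For every $r\ge0$,
\[
1-C_d(\An,r)\le\E e^{-N(X,r)/M}+3e^{-k/8}.
\]
\end{lemma}

\begin{proof}
Let $U=(\xi,U_0,\dots,U_{k-1})$ be uniform on $G$ and independent of $X$. Then $U\circ X$ is uniform on the cube. It is therefore enough to bound $\PP\{\varrho(U\circ X,\An)>r\}$ for each fixed $X$.

Put $N=\min\{N(X,r),kM/8\}$. Choose distinct $w^1,\dots,w^N\in W$ and elements $u^i=(\xi^i,u^i_0,\dots,u^i_{k-1})$ of $G$ with $\|X-u^i\circ Y(w^i)\|\le r$; here $i$ is an upper index. The point $(U+u^i)\circ Y(w^i)$ is within distance $r$ of $U\circ X$. Let $E_i$ be the event that $(U+u^i,w^i)$ satisfies \eqref{check}. If some $E_i$ occurs, then $U\circ X$ is covered.

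Put $\eta_i=P_{w^i}(\xi+\xi^i)$. For $i\ne j$, the difference $\eta_i-\eta_j$ is a non-zero polynomial in $\xi$ of degree less than $\ell$. Indeed, if $\xi^i\ne\xi^j$, its coefficient of degree $\ell-1$ is $\ell(\xi^i-\xi^j)\neq0$, because $\ell$ is odd and $t+2\le\ell-2$. If $\xi^i=\xi^j$, it is a translate of $P_{w^i}-P_{w^j}\ne0$. Hence $\eta_1,\dots,\eta_N$ are distinct, except with probability at most
\[
N^2\ell\,2^{-7s}\le k^2\ell\,2^{-s}\le e^{-k}.
\]

Fix $\xi$ for which they are distinct. Vandermonde matrices are invertible, so any $k$ of the variables $\sum_{j=0}^{k-1}U_j\eta_i^j$, $1\le i\le N$, are independent and uniform on $\mathbb K$. This remains true after the constants $\sum_ju^i_j\eta_i^j$ are added. Thus the events $E_i$ are $k$-wise independent, and each has probability $1/M$. Since $k$ is even, the Bonferroni inequalities bound the probability that none occurs by
\[
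\sum_{j=0}^k(-1)^j\binom NjM^{-j}\le\Big(1-\frac1M\Big)^N+\binom NkM^{-k}\le e^{-N/M}+(e/8)^k .
\]
Finally, $e/8<e^{-1}$ and $e^{-N/M}\le e^{-N(X,r)/M}+e^{-k/8}$.
\end{proof}

\subsection{Bounding $N(X,r)$ through the measure of one ball}

The next proof applies the truncated second moment method of channel resolvability \cite{HV} to each block.

\begin{lemma}\label{lem:count}
There is a function $\Delta\ge0$ with $\E\Delta(X)\le\exp(-d^{1/9})$ such that, for all $X\in[-1,1]^d$ and $r\ge0$,
\[
\frac{N(X,r)}{M}\ge n'\Big(\nu_d(X,r)-\Delta(X)\,e^{\lambda r^2-S(X)}\Big).
\]
\end{lemma}

\begin{proof}
Fix $X$, and let $X_i$ be its restriction to $B_i$. For $Y=(y_j)\in\mathbb R^{B_i}$, put $L_i(Y)=\prod_{j\in B_i}L(x_j,y_j)$. Call $Y$ \emph{good} if
\begin{equation}\label{good}
\sum_{j\in J}x_jy_j>0\ \text{ for every group }J\subset B_i,\qquad\text{and}\qquad L_i(Y)\le\Lambda:=e^{\rho d/t+\sqrt d}.
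\end{equation}
Let $G_i$ consist of the $2^{p/t}$ elements of $G$ which act only on $B_i$. By the first condition, for each $Y$ at most one $u\in G_i$ makes $u\circ Y$ good.

\emph{One block.} For a Borel set $I\subset[0,\infty)$, let $f_I(Y)=L_i(Y)\,\mathbf 1\{Y\text{ is good},\ \|X_i-Y\|^2\in I\}$. Define two finite measures by
\[
\mu_i(I)=\int f_I\,d\nu^{\otimes B_i},\qquad
\hat\mu_i(I)=\frac1{m2^{p/t}}\sum_{v\in V}\ \sum_{u\in G_i}f_I\big(u\circ Y_i(\alpha v+\beta)\big).
\]
The mass of $\mu_i$ is at most $1$. Let $(\alpha,\beta)$ be uniform on $\mathbb F^2$. The $m$ inner sums are then pairwise independent. Each lies in $[0,\Lambda]$, since it has at most one non-zero term. Each has mean $2^{p/t}\mu_i(I)$, since $\nu$ is symmetric. Therefore $\E\hat\mu_i(I)=\mu_i(I)$ and
\[
{\rm var}(\hat\mu_i(I))\le\frac{\Lambda}{m2^{p/t}}\le\frac{2\Lambda}{(n2^s)^{1/t}}\le Ce^{\sqrt d}\,2^{-s/t}\le e^{-\sqrt d},
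\]
where we used $s/t\asymp\sqrt d\log d$.

Let $\delta_i=\sup_a|\hat\mu_i([0,a])-\mu_i([0,a])|$, and let $q=\lceil e^{\sqrt d/4}\rceil$. Take the open and closed initial intervals ending at the points where the distribution function of $\mu_i$ first reaches $1/q,2/q,\dots$, together with $[0,\infty)$ and the empty set. There are at most $2q+2$ such sets. Every $[0,a]$ lies between two of them whose $\mu_i$-measures differ by at most $1/q$. Hence
\begin{equation}\label{kolm}
\E\delta_i\le1/q+(2q+2)e^{-\sqrt d/2}\le Ce^{-\sqrt d/4}.
\end{equation}

\emph{All blocks.} Put $\mu=\mu_1*\dots*\mu_t$, $\hat\mu=\hat\mu_1*\dots*\hat\mu_t$ and $\psi(a)=e^{\lambda(a-r^2)}\mathbf 1\{a\le r^2\}$. We claim that, for every $(\alpha,\beta)$,
\begin{equation}\label{conv}
\int\psi\,d\hat\mu\ge\int\psi\,d\mu-6\sum_i\delta_i .
\end{equation}
If $\sum_i\delta_i>1$, the right side is negative. Otherwise, replace the factors of the convolution one at a time. All factors with index $i$ have mass at most $1+\delta_i$, so the distribution functions of $\hat\mu$ and $\mu$ differ by at most $e\sum_i\delta_i$. As $\psi$ has total variation $2$, \eqref{conv} follows. No independence between blocks is needed here.

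For $Y=(Y_1,\dots,Y_t)\in\mathbb R^d$,
\[
\psi(\|X-Y\|^2)\prod_iL_i(Y_i)=e^{S(X)-\lambda r^2}\,\mathbf 1\{\|X-Y\|\le r\}.
\]
For each $w$, at most one $u\in G$ makes all blocks of $u\circ Y(w)$ good. Averaging over $(\alpha,\beta)$ and using \eqref{nprime}, we obtain
\[
\E\int\psi\,d\hat\mu\le e^{S(X)-\lambda r^2}\,\frac{N(X,r)}{2^p|W|}=e^{S(X)-\lambda r^2}\,\frac{N(X,r)}{n'M}.
\]
Let $\Delta_0(X)$ be the probability that some block of $Y$ is not good, when $Y$ has law $\prod_jL(x_j,y_j)\nu(dy_j)$. Since $\psi\le1$,
\[
\int\psi\,d\mu\ge e^{S(X)-\lambda r^2}\nu_d(X,r)-\Delta_0(X).
\]
With \eqref{kolm} and \eqref{conv}, these two bounds give the required inequality for $\Delta=\Delta_0+Cte^{-\sqrt d/4}$.

When $X$ is uniform, the pairs $(x_j,y_j)$ in the definition of $\Delta_0$ are i.i.d.\ with law $\pi$. By \eqref{discr} and Hoeffding's inequality, applied to the two conditions in \eqref{good},
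\[
\E\Delta_0(X)\le p\exp(-cd^{1/8}/\log d)+t\exp(-cd^{1/4}).
\]
This yields the bound on $\E\Delta(X)$.
\end{proof}

We also need a ball estimate of a standard type (compare \cite{YZ,KV}). It is proved in Appendix B.

\begin{lemma}\label{lem:ball}
Let $X\in[-1,1]^d$ and $\|X\|^2\ge d/4$. Then $T(X)\ge cd$, and whenever $|r^2-T(X)|\le cd$,
\[
\nu_d(X,r)\ge\frac c{\sqrt d}\exp\Big(\lambda r^2-S(X)-\frac{C\,(r^2-T(X))^2}{d}\Big).
\]
\end{lemma}

\subsection{Comparison with random designs}

\begin{theorem}\label{th:random}
Assume \eqref{regime}, and let $\varepsilon_d=\exp(-d^{1/13})$. For every $r\ge0$,
\begin{equation}\label{poisson}
C_d(\An,r)\ge1-\E e^{-n\nu_d(X,r)}-\varepsilon_d .
\end{equation}
Consequently, if $\mathbb Y_n$ consists of $n$ independent points with law $\nu^{\otimes d}$, then
\[
C_d(\An,r)\ge\E\,C_d(\mathbb Y_n,r)-2\varepsilon_d,\qquad\theta(\An)\le\E\,\theta(\mathbb Y_n)+8d\,\varepsilon_d .
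\]
\end{theorem}

\begin{proof}
Put $\kappa=d^{1/10}$ and $H=(S(X)-\lambda T(X)-\log n)/\sqrt d$. The r.v.\ $S-\lambda T$ is a sum of $d$ bounded i.i.d.\ terms, and its mean is $d\,\E_\pi\log L=\log n+O(1)$. By the inequalities of Hoeffding and Markov, the event
\[
{\cal E}=\{\|X\|^2\ge d/4,\ \ |H|\le d^{1/25},\ \ \Delta(X)\le e^{-2\kappa}\}
\]
fails with probability at most $\exp(-cd^{2/25})$.

Let $X\in\cal E$, and define $r_+$ by $\lambda r_+^2=S(X)-\log n+\kappa$. Then $\lambda(r_+^2-T)=\sqrt dH+\kappa$, so Lemma~\ref{lem:ball} shows that $r_+^2>0$ and
\[
n\nu_d(X,r_+)\ge cd^{-1/2}\exp(\kappa-Cd^{2/25})\ge2\kappa .
\]
For $r\le r_+$, Markov's inequality gives $n\nu_d(X,r)\le ne^{\lambda r^2-S(X)}\le e^\kappa$. By Lemma~\ref{lem:count} and \eqref{nprime},
\[
N(X,r)/M\ge n\nu_d(X,r)-e^\kappa t/m-e^{-\kappa}\ge n\nu_d(X,r)-2e^{-\kappa}.
\]
For $r>r_+$, we have $N(X,r)/M\ge N(X,r_+)/M\ge\kappa$. In both cases
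\[
e^{-N(X,r)/M}\le e^{-n\nu_d(X,r)}+2e^{-\kappa}.
\]
Since $2/25>1/13$, Lemma~\ref{lem:thin} now gives \eqref{poisson}.

Next, $\E\,C_d(\mathbb Y_n,r)=1-\E(1-\nu_d(X,r))^n$, and $e^{-na}-(1-a)^n\le na^2e^{-na}\le1/n$ for $a\in[0,1]$. This gives the second assertion. The third follows from
\begin{equation}\label{tail}
\theta(\Zn)=\int_0^{4d}\big(1-C_d(\Zn,\sqrt a)\big)\,da ,
\end{equation}
which holds for all designs contained in the cube.
\end{proof}

\section{Formulae for the quantization error and the coverage}\label{sec:formulas}

In this section we prove Theorem~\ref{th:main}. Let $S_*(X)=-\sum_j\log g_*(x_j)$. By \eqref{discr} and Lemma~\ref{lem:1d}(b),
\begin{equation}\label{mean}
S_*=S+O(1),\qquad \E S_*-\log n+\tfrac12\log d=\lambda\vartheta+O(1).
\end{equation}
Write $a_r=\lambda r^2+\log n-\frac12\log d$. The Berry--Esseen theorem gives, uniformly in $r$,
\begin{equation}\label{BE}
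\PP\{S_*\le a_r\}=\Phi\Big(\frac{r^2-\vartheta}{\sigma\sqrt d}\Big)+O(d^{-1/2}).
\end{equation}

\subsection{The design $\An$}

Keep $H$ and $\cal E$ from the last proof. Let $\zeta$ be a standard exponential r.v.\ independent of $X$. For a constant $A$, put
\[
\Xi=S_*-\log n+\tfrac12\log d+A(1+H^2+\zeta).
\]
On ${\cal E}\cap\{\zeta\le d^{1/4}\}$ we have $|\Xi-\lambda T|\le\sqrt d\,(|H|+1)$, once $d$ is large in terms of $A$ and $K$. On this event Lemma~\ref{lem:ball} gives $\Xi>0$ and
\[
n\nu_d\big(X,\sqrt{\Xi/\lambda}\big)\ge c\exp\big(A(1+H^2+\zeta)-C(1+H^2)\big),
\]
with $c,C$ independent of $A$. Fix $A=A(K)$ so that the right side always exceeds $\zeta$. Since $\E e^{-n\nu_d(X,r)}=\PP\{n\nu_d(X,r)<\zeta\}$ and $\nu_d$ is monotone in $r$, \eqref{poisson} implies
\begin{equation}\label{Xi}
1-C_d(\An,r)\le\PP\{\Xi>\lambda r^2\}+2\varepsilon_d .
\end{equation}

\emph{Quantization.} By \eqref{mean}, $\E\Xi=\lambda\vartheta+O(1)$. Also $\Xi\ge S_*-\log n\ge-\log n$, and $\PP\{S_*<\log n\}\le e^{-cd}$ by Hoeffding's inequality. Hence $\E\max(\Xi,0)=\lambda\vartheta+O(1)$. Inserting \eqref{Xi} into \eqref{tail} gives the first inequality in \eqref{main1}.

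\emph{Coverage.} Split the coordinates into two halves, and write $H=H_1+H_2$, where $H_i$ depends only on the $i$-th half and $\E H_i^2\le C$. If $S_*\le a_r$ and $\Xi>\lambda r^2$, then for $i=1$ or $i=2$,
\[
a_r-A(1+4H_i^2+\zeta)<S_*\le a_r .
\]
Condition on $\zeta$ and on the $i$-th half, and apply the Berry--Esseen theorem to the other half of $S_*$. The displayed event has conditional probability at most $C(1+H_i^2+\zeta)/\sqrt d$. Thus
\[
\PP\{\Xi\le\lambda r^2\}\ge\PP\{S_*\le a_r\}-C/\sqrt d .
\]
With \eqref{BE} and \eqref{Xi}, this proves the second inequality in \eqref{main2}.

\subsection{Arbitrary designs}

Projecting a design onto the cube does not increase $\varrho$, so let $\Zn\subset[-1,1]^d$. For a design point $Z=(z_1,\dots,z_d)$, let $\PP_Z$ be the law under which the $x_j$ are independent with densities $L_*(x,z_j)/(2h(z_j))$. By Lemma~\ref{lem:1d}(a), every event $E$ satisfies
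\begin{equation}\label{change}
\PP(E)\le\E_Z\big[e^{\lambda\|X-Z\|^2-S_*(X)}\mathbf 1_E\big].
\end{equation}
These densities are at least $e^{-4\lambda}/2$. By Lemma~\ref{lem:1d}(c), under $\PP_Z$ the vector $\Gamma=(\|X-Z\|^2,S_*)$ is a sum of $d$ independent bounded vectors whose covariance matrices have eigenvalues at least $c$.

\emph{Quantization.} By the Berry--Esseen theorem, $S_*-\lambda\|X-Z\|^2$ falls in any unit interval with $\PP_Z$-probability at most $C/\sqrt d$. Summing \eqref{change} over unit intervals gives $\PP\{S_*-\lambda\|X-Z\|^2\ge a\}\le Ce^{-a}/\sqrt d$ for all $a$. A union bound over the design then yields
\[
\PP\{S_*-\lambda\varrho^2(X,\Zn)\ge\log n-\tfrac12\log d+a\}\le Ce^{-a}.
\]
Integrating over $a\ge0$, we get $\E S_*-\lambda\theta(\Zn)\le\log n-\frac12\log d+C$. By \eqref{mean}, this is the second inequality in \eqref{main1}.

\emph{Coverage.} Esseen's inequality \cite{Esseen} states that, for $\epsilon>0$, a random vector in $\mathbb R^2$ with characteristic function $\varphi$ falls in any unit square with probability at most $C_\epsilon\int_{\|\omega\|\le\epsilon}|\varphi(\omega)|\,d\omega$. Let $\Gamma_j$ be a summand of $\Gamma$ and $\Gamma_j'$ an independent copy. For a small $\epsilon=\epsilon(K)$ and $\|\omega\|\le\epsilon$,
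\[
|\E_Ze^{i\langle\omega,\Gamma_j\rangle}|^2=\E_Z\cos\langle\omega,\Gamma_j-\Gamma_j'\rangle\le1-c\|\omega\|^2 .
\]
So $\Gamma$ falls in any unit square with $\PP_Z$-probability at most $C/d$. Summing \eqref{change} over unit squares gives
\[
\PP\{\|X-Z\|\le r,\ S_*>a_r\}\le\frac Cd\,e^{\lambda r^2-a_r}=\frac C{n\sqrt d}.
\]
Therefore $C_d(\Zn,r)\le\PP\{S_*\le a_r\}+C/\sqrt d$. By \eqref{BE}, this is the first inequality in \eqref{main2}, and Theorem~\ref{th:main} is proved. \hfill$\Box$

\medskip
Inverting $\Phi$ in \eqref{main2} gives the weak covering radius.

\begin{corollary}\label{cor:radius}
Assume \eqref{regime} and fix $\gamma\in(0,1)$. Both $r^2_{1-\gamma}(\An)$ and $\inf_{\Zn}r^2_{1-\gamma}(\Zn)$ are equal to
\[
dD(\rho)+\sigma\sqrt d\,\Phi^{-1}(1-\gamma)+\frac{\log d}{2\lambda}+O(1),
\]
where the implied constant may also depend on $\gamma$.
\end{corollary}

Three comments on the scope of these results are in order.
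\begin{enumerate}
\item The table enters the proofs only through the symmetry of $\nu$ and \eqref{discr}. Its entries may therefore be rounded symmetrically to multiples of $1/d$.
\item The parameters were chosen to keep the proofs short, and $d_0(K)$ is very large. We make no claim about $\An$ in the moderate dimensions of the numerical studies in \cite{NZ}.
\item The points of $\An$ are generated in polynomial time. We do not give a fast algorithm for finding a design point near a given $X$, which polar codes do provide.
\end{enumerate}

\section{Comparison with the checkerboard design}\label{sec:compare}

\subsection{Large dimensions}\label{sec:large}

\begin{corollary}
Let $n=2^{d-1}$ and fix $\gamma\in(0,1)$. As $d\to\infty$,
\[
Q_d(\An)\to D(\log2)<0.0728,\qquad R_{1-\gamma}(\An)\to\sqrt{D(\log2)}<0.27 .
\]
No sequence of $2^{d-1}$-point designs has a smaller lower limit for either characteristic.
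\end{corollary}

\begin{proof}
In view of Theorem~\ref{th:main} and Corollary~\ref{cor:radius}, only the bound on $D(\log2)$ needs proof. Let $a=1061/1800$, and let $y\in\{-a,0,a\}$ satisfy
\[
\PP\{y=\pm a\mid x\}=\min\big\{1,\max\{0,\tfrac12+\tfrac54(\pm x-\tfrac14)\}\big\}.
\]
The law of $y$ is $(\frac38,\frac14,\frac38)$. Direct integration shows that the conditional entropy of $y$ given $x$ is $\frac{89}{320}+\frac14\log\frac85$, and that $\E xy=\frac34a^2$. The mutual information is thus
\[
\tfrac34\log\tfrac83+\tfrac14\log4-\tfrac{89}{320}-\tfrac14\log\tfrac85=0.6865\ldots<\log2,
\]
and $\E(x-y)^2=\frac13-\frac34a^2<0.0728$.
\end{proof}

The best corresponding limits for $\DD_{n,\delta}$ are $1/12\approx0.0833$ and $1/(2\sqrt3)\approx0.289$ \cite{NZ}. By \eqref{NZ}, $\theta(\DD_{n,\delta})$ exceeds the minimal error by more than $d/100$ for large $d$, whereas the excess for $\An$ stays bounded.

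\subsection{Local optimality in a fixed dimension}

The value $\delta^*$ in \eqref{NZ} is optimal within a one-parameter family. If the $2^{d-1}$ points may move independently, the following holds.

\begin{theorem}\label{th:local}
For $4\le d\le19$, the design $\DD_{n,\delta^*}$ is a strict local minimiser of $\theta$ among all $2^{d-1}$-point designs. For every $d\ge20$, each of its neighbourhoods contains a design with smaller $\theta$.
\end{theorem}

The proof, in Appendix C, exhibits a direction of descent for each $d\ge20$. We do not claim global optimality for $d\le19$. For $d=3$ the second variation is degenerate, and we leave this case undecided.

\section*{Appendix A: Proof of Lemma~\ref{lem:1d}}

The function $F$ is jointly continuous, and the probability measures on $[-1,1]$ form a weakly compact set. So $F(\lambda,\cdot)$ has a minimiser for each $\lambda>0$. By strict convexity of $-\log$, all minimisers have the same $g$ on $[-1,1]$, and hence on $\mathbb R$ by analyticity. Taking Fourier transforms shows that $g$ determines the measure. The minimiser $\nu_\lambda$ is therefore unique. It follows that it is symmetric and weakly continuous in $\lambda$.

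Differentiating $F$ from $\nu_\lambda$ towards the point mass at $y$ gives $h(y)\le1$, which is (a). As $\int h\,d\nu_\lambda=1$, we have $h=1$ on the support of $\nu_\lambda$. This support is finite, because $h$ is analytic on $\mathbb R$ and vanishes at infinity. Moreover, the second marginal of the joint law $\pi_\lambda$ is $\nu_\lambda$.

Hence $I_\lambda=\E_{\pi_\lambda}\log L$ is the mutual information of $\pi_\lambda$. With $D_\lambda=\E_{\pi_\lambda}(x-y)^2$, we have $F(\lambda,\nu_\lambda)=I_\lambda+\lambda D_\lambda$. For any other pair $(x,y)$, with mutual information $I$ and second marginal $\nu'$, Jensen's inequality gives
\[
I+\lambda\E(x-y)^2\ge F(\lambda,\nu')\ge I_\lambda+\lambda D_\lambda .
\]
Thus $D_\lambda=D(I_\lambda)$.

Comparison with the point mass at $0$ gives $I_\lambda\le\lambda/3$. Comparison with the uniform measure gives $D_\lambda\to0$ as $\lambda\to\infty$. Then $I_\lambda\to\infty$, by the Shannon lower bound $I_\lambda\ge\log2-\frac12\log(2\pi eD_\lambda)$. By continuity, $I_\lambda=\rho$ for some $\lambda$, which proves (b). Furthermore, $\{\lambda:1/K\le I_\lambda\le K\}$ is a compact subset of $(0,\infty)$.

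By compactness, (c) follows once all the quantities in it are shown to be positive. Clearly $D_\lambda>0$. Since $I_\lambda>0$, the symmetric measure $\nu_\lambda$ is not a point mass. So $\int y^2d\nu_\lambda>0$, and $\E_{\pi_\lambda}(y\mid x)$ has the sign of $x$. Finally,
\[
\log g_*(x)+\lambda x^2=\log\int e^{2\lambda xy-\lambda y^2}\nu_\lambda(dy)
\]
is analytic and strictly convex on $\mathbb R$, and it grows at most linearly. It is therefore not a polynomial of degree at most two on $[-1,1]$. Hence $1$, $(x-z)^2$ and $\log g_*(x)$ are linearly independent there. \hfill$\Box$

\section*{Appendix B: Proof of Lemma~\ref{lem:ball}}

Put $\phi(\tau)=\log\int e^{-\tau\|X-Y\|^2}\nu^{\otimes d}(dY)$, so that $\phi(\lambda)=-S(X)$ and $\phi'(\lambda)=-T(X)$. Consider the product law $e^{-\tau\|X-Y\|^2-\phi(\tau)}\nu^{\otimes d}(dY)$. Under it, $\|X-Y\|^2$ has mean $-\phi'(\tau)$ and variance $\phi''(\tau)$.

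For $\tau\in[\lambda/2,2\lambda]$, each factor of this law has density at least $e^{-8\lambda}$ with respect to $\nu$. Under the symmetric law $\nu$, the r.v.\ $(x_j-y)^2$ has mean at least $x_j^2$ and variance at least $4x_j^2\int y^2d\nu$. Hence $T(X)\ge cd$, and $cd\le\phi''\le Cd$ on this interval.

If $|r^2-T(X)|/d$ is small enough, there is therefore $\tau\in[\lambda/2,2\lambda]$ with $\phi'(\tau)=-r^2$ and $|\tau-\lambda|\le C|r^2-T(X)|/d$. By convexity,
\[
\phi(\tau)+\tau r^2\ge\lambda r^2-S(X)+(\tau-\lambda)(r^2-T(X))\ge\lambda r^2-S(X)-C(r^2-T(X))^2/d .
\]
Under the law with this $\tau$, the r.v.\ $\|X-Y\|^2$ is a sum of independent terms in $[0,4]$, with mean $r^2$ and variance $\asymp d$. By the Berry--Esseen theorem, there is a constant $A_0$ such that it lies in $[r^2-A_0,r^2]$ with probability at least $c/\sqrt d$. Undoing the change of measure gives $\nu_d(X,r)\ge cd^{-1/2}e^{\phi(\tau)+\tau(r^2-A_0)}$. \hfill$\Box$

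\section*{Appendix C: Proof of Theorem~\ref{th:local}}

The notation of this appendix is local, and its implied constants depend on $d$. We compute the second variation of $\theta$. See \cite{PY} for the general Hessian formula, and \cite{LX} for a related analysis of the BCC lattice.

\emph{Second variation.} Let $\delta=\delta^*=(d-1)(d+2)/(2d(d+1))$. By \cite[Theorem 1 and Section 2.4]{NZ}, the Voronoi cell of $(\delta,\dots,\delta)$ is
\[
\{X\in[-1,1]^d:\ x_j+x_k\ge0\text{ for all }j\ne k\},
\]
all cells have volume $2$, and the design points are their centroids. On the facet $x_j+x_k=0$, put $\tau=|x_j|$. The remaining coordinates range over $[\tau,1]$. This facet has area $2\sqrt2/(d-1)$ and separates two points at distance $2\sqrt2\,\delta$. Under its uniform law, $\tau$ has density $(d-1)(1-\tau)^{d-2}$, so for $l\ne j,k$,
\begin{equation}\label{mom}
\E\tau=\frac1d,\quad\E\tau^2=\frac2{d(d+1)},\quad v:=\E\,{\rm var}(x_l\mid\tau)=\frac{d-1}{12(d+1)},\quad\E x_l^2=\frac{d^2+2d+3}{3d(d+1)}.
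\end{equation}
Let $y^{jk}$ be the vector with entries $-\delta$ in places $j,k$ and $x_l-\delta$ in every other place $l$.

Index the design by the group of sign vectors $\epsilon$ with product $1$. Move the point $\delta\epsilon$ by the coordinatewise product of $\epsilon$ and a vector $w_\epsilon$, and let $\omega=\max\|w_\epsilon\|$. If the old cells are kept, the error grows by exactly $n^{-1}\sum\|w_\epsilon\|^2$.

Passing to the new cells changes the assignment only within $O(\omega)$ of the old boundaries, and changes the squared distance there by $O(\omega)$. So the neighbourhoods of faces of codimension at least two contribute $O(\omega^3)$. Let $\epsilon'$ differ from $\epsilon$ in places $j,k$. On their common facet, in the coordinates reflected by $\epsilon$, the difference of the two squared distances becomes $-2\Delta_{\epsilon jk}+O(\omega^2)$, where
\[
\Delta_{\epsilon jk}=\langle w_\epsilon-w_{\epsilon'},y^{jk}\rangle+x_j\langle w_\epsilon+w_{\epsilon'},e_j-e_k\rangle
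\]
and $e_j$ are the unit coordinate vectors. Integration along the normal shows that the saving per unit area is $\Delta_{\epsilon jk}^2/(2\sqrt2\,\delta)+O(\omega^3)$. Each facet belongs to two cells, so the total change of $\theta$ is
\[
\frac1n\sum_\epsilon\Big[\|w_\epsilon\|^2-\frac1{4\delta(d-1)}\sum_{j<k}\E\Delta_{\epsilon jk}^2\Big]+O(\omega^3).
\]

Expand $w_\epsilon=\sum_Tw^T\prod_{i\in T}\epsilon_i$, where $T$ runs over the subsets of $\{1,\dots,d\}$ modulo complementation. By Parseval's identity, the quadratic part equals
\[
\sum_T\Big[\|w^T\|^2-\frac{B_T(w^T)}{\delta(d-1)}\Big],\qquad
B_T(w)=\E\tau^2\sideset{}{'}\sum_{j<k}(w_j-w_k)^2+\sum_{j\in T,\,k\notin T}\E\langle w,y^{jk}\rangle^2 ,
\]
where the primed sum is over the pairs not separated by $T$. Put $N=12d(d+1)$. We must compare the eigenvalues of $NB_T$ with
\begin{equation}\label{thr}
N\delta(d-1)=6(d-1)^2(d+2).
\end{equation}

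Let $p=|T|$ and $q=d-p$. The form $B_T$ is invariant under permutations within $T$ and within its complement. It therefore splits over three subspaces: the zero-sum vectors supported on $T$, those supported on the complement, and the vectors constant on both parts. It is scalar on each of the first two. These two are interchanged by complementation, so we treat only the first.

\emph{Zero-sum vectors.} Here $0\le q\le d-2$. Evaluating $B_T$ at $e_i-e_{i'}$ with $i,i'\in T$ and using \eqref{mom}, we find the eigenvalue
\[
N\big[p\,\E\tau^2+q\big((p-2)v+\E x_l^2\big)\big]=24d+(d-1)\,q\,(d^2+2d+12-dq).
\]
Subtract \eqref{thr} and multiply by $4/(d^2(d-1))$. The result is
\begin{equation}\label{sign}
f(d)-20-\frac4d(q-q_0)^2,\qquad q_0=\frac d2+1+\frac6d,\quad f(d)=d+\frac4d+\frac{96}{d^2}+\frac{144}{d^3}+\frac{96}{d(d-1)}.
\end{equation}
For $d\ge20$, take for $q$ an integer nearest to $q_0$. Then $q\le d-2$, and \eqref{sign} exceeds $d-20+3/d>0$. Small multiples of $w_\epsilon=(e_i-e_{i'})\prod_{l\in T}\epsilon_l$ therefore decrease $\theta$. This proves the second assertion of the theorem.

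The function $f$ is convex, with $f(5)<16$ and $f(19)<19.8$. So \eqref{sign} is negative for $5\le d\le19$. For $d=4$ we have $f(4)=21.25$, $q_0=4.5$ and $q\le2$, and \eqref{sign} is at most $-5$.

\emph{Vectors constant on both parts.} If $pq=0$, then $B_T$ vanishes on them. Otherwise, let $w$ take the values $a$ on $T$ and $a'$ off $T$. Put $\beta=(1+\tau)/2$ and $\alpha=\beta-\delta$. For $j\in T$ and $k\notin T$, the conditional mean of $\langle w,y^{jk}\rangle$ given $\tau$ is $a(p\alpha-\beta)+a'(q\alpha-\beta)$. By the Cauchy--Schwarz inequality, its square is at most
\[
\|w\|^2\big(d\alpha^2-4\alpha\beta+d\beta^2/(pq)\big).
\]
The expected conditional variance is at most $v\|w\|^2$. From \eqref{mom},
\[
\E(d\alpha^2-4\alpha\beta)=-\frac1{2(d+1)}-\frac1{d(d+1)}\Big(4+\frac2d-\frac1{d+1}\Big),\qquad d\,\E\beta^2=\frac{d^2+3d+4}{4(d+1)} .
\]
Hence $NB_T(w)\le[pq(d^2-7d-48)+3d(d^2+3d+4)]\,\|w\|^2$. The bracket is smaller than \eqref{thr} exactly when
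\[
pq\,(d^2-7d-48)<3d^3-9d^2-30d+12 .
\]
For $d=4$, the left side is at most $-180$ and the right side is $-60$. For $5\le d\le11$, the left side is negative and the right side is positive. For $12\le d\le19$, the bound $pq\le d^2/4$ reduces the inequality to $d^3(d-19)-12d(d-10)-48<0$, which holds.

Thus the second variation is positive definite for $4\le d\le19$. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{NZ} J. Noonan and A. Zhigljavsky. Efficient quantization and weak covering of high dimensional cubes. arXiv:2005.07938.

\bibitem{Berger} T. Berger. \emph{Rate Distortion Theory}. Prentice-Hall, 1971.

\bibitem{ZYW} Z. Zhang, E.-H. Yang and V. K. Wei. The redundancy of source coding with a fidelity criterion. Part one: known statistics. \emph{IEEE Trans. Inform. Theory} 43, 1997.

\bibitem{YZ} E.-H. Yang and Z. Zhang. On the redundancy of lossy source coding with abstract alphabets. \emph{IEEE Trans. Inform. Theory} 45, 1999.

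\bibitem{KV} V. Kostina and S. Verd\'u. Fixed-length lossy compression in the finite blocklength regime. \emph{IEEE Trans. Inform. Theory} 58, 2012.

\bibitem{Tan} V. Y. F. Tan. Third-order asymptotics for fixed-length lossy compression of discrete memoryless sources. arXiv:2611.13573.

\bibitem{PZ} L. Pronzato and A. Zhigljavsky. Sparse designs via quantization of the uniform measure on high-dimensional hypercubes. arXiv:2611.24507.

\bibitem{MF} M. W. Marcellin and T. R. Fischer. Trellis coded quantization of memoryless and Gauss--Markov sources. \emph{IEEE Trans. Commun.} 38, 1990.

\bibitem{KU} S. B. Korada and R. L. Urbanke. Polar codes are optimal for lossy source coding. \emph{IEEE Trans. Inform. Theory} 56, 2010.

\bibitem{Wang} H.-P. Wang. \emph{Complexity and Second Moment of the Mathematical Theory of Communication}. PhD thesis, University of Illinois at Urbana-Champaign, 2021.

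\bibitem{Rose} K. Rose. A mapping approach to rate-distortion computation and analysis. \emph{IEEE Trans. Inform. Theory} 40, 1994.

\bibitem{Shoup} V. Shoup. New algorithms for finding irreducible polynomials over finite fields. \emph{Math. Comp.} 54, 1990.

\bibitem{WC} M. N. Wegman and J. L. Carter. New hash functions and their use in authentication and set equality. \emph{J. Comput. System Sci.} 22, 1981.

\bibitem{IZ} R. Impagliazzo and D. Zuckerman. How to recycle random bits. \emph{Proc. FOCS}, 1989.

\bibitem{CDFPW} R. Cramer, Y. Dodis, S. Fehr, C. Padr\'o and D. Wichs. Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors. \emph{Proc. EUROCRYPT}, 2008.

\bibitem{GW} O. Goldreich and A. Wigderson. Derandomization that is rarely wrong from short advice that is typically good. \emph{Proc. RANDOM}, 2002.

\bibitem{HV} T. S. Han and S. Verd\'u. Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory} 39, 1993.

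\bibitem{Esseen} C. G. Esseen. On the Kolmogorov--Rogozin inequality for the concentration function. \emph{Z. Wahrsch. Verw. Gebiete} 5, 1966.

\bibitem{PY} G. Pag\`es and J. Yu. Pointwise convergence of the Lloyd algorithm in higher dimension. arXiv:1401.0192.

\bibitem{LX} S. Luo and B. Xie. On sharp stability of the BCC quantizer. arXiv:2610.26553.

\end{thebibliography}

\end{document}
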